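# Top-$l$ Selection When Any $l$ Will Do: A Cube-Root Price of Adaptivity, with Applications to Noisy Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy evaluations are needed to identify the top $l$ of $N$ items when $l$ may be chosen freely from $k$ permitted sizes. This task is the exploration step of the ExpGreedy algorithm of Singla, Tschiatschek and Krause for noisy submodular maximization. They pursue all sizes side by side, and bound the cost by $k$ times that of the easiest size. We show that the true price of not knowing the easiest size is $k^{1/3}$, up to logarithmic factors. For an arbitrary set of permitted sizes the price is $r+k^{1/3}$, where $r$ is the number of runs of consecutive integers in the set. We also determine the price when only the expected number of evaluations is bounded. Our lower bounds hold for every set of permitted sizes, for both value queries and pairwise comparisons.

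## 1 Introduction

Separating the best items of a collection from the rest is expensive when the dividing line falls between items of nearly equal value. Often the line can be moved. A shortlist may be allowed anywhere between ten and twenty names, and one would like to cut it wherever the cut is easiest to certify.

**Selection with a free size.** Singla, Tschiatschek and Krause (2016) found this freedom inside submodular maximization. To build a set of $k$ items, their algorithm ExpGreedy repeatedly adds a random one of the $l$ items with the largest marginal gains. The ratio $1-1/e$ holds in expectation however $l\in\{1,\dots,k\}$ is chosen in each iteration. Their exploration module TopX therefore runs the $k$ top-$l$ problems side by side and stops when one is solved.

**The price of adaptivity.** Let $H_l$ be the usual hardness of the top-$l$ problem, the sum of the inverse squared gaps, and let $H=\min_l H_l$. A learner who is told the best $l$ needs about $H\ln(1/\delta)$ queries for error probability $\delta$. The analysis of TopX gives about $k$ times as many. We ask how much of this factor is necessary.

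One might expect the answer $k$, since an easy cut could hide at any of $k$ places. One might also expect a constant, since all the sizes can share their samples. The answer is $k^{1/3}$.

**Our approach.** We search for a threshold on the value axis instead of a size, and we accept a threshold that is $x$ times harder than the best. To find one, it suffices to see the values at resolution $\sqrt{x/H}$, which costs about $H/x$ queries per item. At that resolution a random $1/x$ fraction of the items reveals where the values are sparse. After the irrelevant items are removed, the search therefore costs about $kH/x^2$. A random threshold in a sparse region can then be certified at cost about $xH$. The two costs balance at $x=k^{1/3}$.

**Our contributions.** Write $L=\ln(1/\delta)$. Suppose there are $k$ permitted sizes, forming $r$ runs of consecutive integers. Up to factors polylogarithmic in $H$, we prove the following.

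- With probability $1-\delta$, a correct set can be found within $(r+k^{1/3})HL$ queries (Theorem 1). For ExpGreedy we have $r=1$, so the factor $k$ becomes $k^{1/3}$.
- If only the expected number of queries is bounded, then $(L+r+k^{1/3}L^{2/3})H$ queries suffice (Theorem 2).
- Both bounds are optimal in the worst case, for every set of permitted sizes (Theorem 3). In particular, if only odd sizes are permitted, then running all sizes side by side is essentially optimal for the first guarantee.

For example, take the $N$ values $\frac12\pm\sqrt{i/(2N)}$ with $i=1,\dots,N/2$, permit all sizes, and fix $\delta$. Here $H=O(N\ln N)$. The guarantees of TopX, of uniform sampling and of the largest-gap algorithms discussed below are all $\Omega(N^2)$. Ours is $N^{4/3}$ up to logarithmic factors.

## 2 Related Work

**Top-$l$ identification (fixed size).** For a given $l$, $O(H_l\ln(H_l/\delta))$ queries suffice (Kalyanakrishnan et al. 2012; Chen et al. 2014). For exact identification under Gaussian noise, $\Omega(H_lL)$ queries are necessary (Kaufmann, Cappé and Garivier 2016). Chen, Li and Qiao (2017) and Simchowitz, Jamieson and Recht (2017) refine the logarithmic terms. These results make $HL$ the natural benchmark.

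**Top-$l$ identification (free size).** The closest work is Theorem 3 of Singla et al. (2016). It is stated with $H_l$ replaced by an upper bound of order $N/\Delta_l^2$, capped according to the tolerance, where $\Delta_l$ is the gap after rank $l$. Its side-by-side argument applies equally to $H_l$. Uniform sampling attains the coarser quantity without a factor $k$, but that quantity can exceed $H$ by a factor of nearly $N$, as in the example above. Katariya, Tripathy and Nowak (2019) split the items at the largest gap. Their task has a single correct answer, which need not be the easiest cut to certify.

**Multiple correct answers.** Degenne and Koolen (2019) determine the expected sample complexity of general problems with several correct answers as $\delta\to0$. In that limit one pays only for the easiest answer. Poiani, Bernasconi and Celli (2025) give finite-confidence bounds for their algorithm, with remainders that grow polynomially in the number of arms. For our problem, Theorem 3 shows that in the worst case the limiting behavior requires $L=\Omega(k)$.

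**Noisy submodular maximization.** ExpGreedy builds on the randomized greedy algorithm of Buchbinder et al. (2014). Later methods compare marginal gains with decreasing thresholds (Chen, Xing and Crawford 2023) or subsample the ground set (Fourati et al. 2024). They avoid the top-$l$ problem and do not address our question.

**Techniques.** Our function $h_s$ is, up to constants, the hardness of thresholding bandits (Locatelli, Gutzeit and Carpentier 2016). Our trimming step resembles the selection algorithm of Floyd and Rivest (1975) and successive accepts and rejects (Bubeck, Wang and Viswanathan 2013). Subsampling arms is a familiar device (e.g., Katz-Samuels and Jamieson 2020); we use it to estimate hardness. To amplify success probabilities we treat candidates as biased coins, as Grossman and Moshkovitz (2016) do, and apply a variant of sequential halving (Karnin, Koren and Somekh 2013). The lower bounds use the standard change of measure.

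## 3 Problem Statement

**Utility model.** The items $\mathcal V=\{1,\dots,N\}$ have unknown values $v_a\in[0,1]$. In sorted order these are $v_{(1)}\ge\dots\ge v_{(N)}$. In ExpGreedy, $v_a$ is the marginal gain $f(a\mid S)$ of item $a$ given the current set $S$.

**Observation model.** A value query to $a$ returns an independent $1$-sub-Gaussian response with mean $v_a$. If the gains and the noise parameter are instead bounded by $R$, we divide by $R$. Preference queries are treated in Section 4.2.

**Objective.** We are given a nonempty set $\mathcal P\subseteq\{1,\dots,N-1\}$ of permitted sizes, a tolerance $\epsilon\in[0,1]$ and an error probability $\delta\in(0,1/20]$. Let $k=|\mathcal P|$. A *run* is a maximal set of consecutive integers in $\mathcal P$, and $r$ is the number of runs. A set $A$ is *correct* if

$$|A|\in\mathcal P\quad\text{and}\quad v_a\ge v_b-\epsilon\ \text{ for all } a\in A,\ b\notin A .$$

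This implies what is required of TopX, namely that the average value in $A$ is within $\epsilon$ of the best average for its size. For $\epsilon=0$ the two requirements coincide. The hardness is $H=\min_{l\in\mathcal P}H_l$, where

$$H_l=\sum_{i\le l}\frac1{\max\{v_{(i)}-v_{(l+1)},\epsilon\}^2}+\sum_{i>l}\frac1{\max\{v_{(l)}-v_{(i)},\epsilon\}^2}.$$

We assume that $H$ is finite, and note that $H\ge N$. Our algorithms do not know $H$. The notations $O$ and $\Omega$ hide absolute constants, which we have not optimized.

## 4 The Exploration Module

### 4.1 Selection with Value Queries

For a threshold $\theta$ and a resolution $s\ge0$, define

$$h_s(\theta)=\sum_{a\in\mathcal V}\frac1{\max\{|v_a-\theta|,s\}^2}.$$

Let $G=\bigcup_{l\in\mathcal P}[v_{(l+1)},v_{(l)}]$ be the union of the permitted gaps. We call $\theta$ *$(s,Q)$-good* if it lies within distance $s$ of $G$ and $h_s(\theta)\le Q$.

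Given $\lambda\ge1$, an *estimate of radius* $\rho\le1$ for item $a$ is the mean $\hat v_a$ of $\lceil\lambda/\rho^2\rceil\le2\lambda/\rho^2$ fresh responses. It is *accurate* if $|\hat v_a-v_a|\le\rho$. This fails with probability at most $2e^{-\lambda/2}$.

**Testing a threshold.** Algorithm 1 turns a good threshold into a correct set.

> **Algorithm 1: Test$(\theta,s,Q,\eta)$**, for $\theta\in[-1,2]$, $s\in[0,1]$, $Q\ge1$, $\eta\in(0,1)$
>
> 1. Set $\lambda=2\ln(200Q/\eta)$. Abort if the next estimate would ever bring the total above $100\lambda Q$ queries.
> 2. For each item, take estimates of radius $\rho=1,\frac12,\frac14,\dots$ while $\rho\ge s$. Stop and label the item *high* once $\hat v_a>\theta+2\rho$, or *low* once $\hat v_a<\theta-2\rho$. If the radii run out, label it *near*.
> 3. Let $n_+$ and $n_0$ count the high and the near items. If some $l\in\mathcal P$ satisfies $n_+\le l\le n_++n_0$, the test *succeeds* and outputs the high items together with $l-n_+$ near items.

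**Lemma 1.** *With probability at least $1-\eta$, all estimates made by Test are accurate. Whenever they are, the following hold.*

*(a) If $h_s(\theta)\le Q$, the test does not abort. If it does not abort, then $h_s(\theta)\le400Q$.*

*(b) Suppose the test does not abort, and let $1\le p\le q<N$. If $n_+>q$, then $\theta<v_{(q+1)}-s$. If $n_++n_0<p$, then $\theta>v_{(p)}+s$. Otherwise $\theta$ is within $6s$ of $[v_{(q+1)},v_{(p)}]$.*

*(c) If $\theta$ is $(s,Q)$-good, the test succeeds. If it succeeds, then $\theta$ is $(6s,400Q)$-good, and the output is correct provided that $12s\le\epsilon$.*

The proof is in Appendix A.

**Finding a threshold.** Set $\sigma=\epsilon/432$. Algorithm 2 takes a guess $B\ge N$ for the hardness and a trade-off parameter $x\ge1$.

> **Algorithm 2: Search$(B,x)$**
>
> Set $\lambda=C\ln B$ for a large absolute constant $C$. For each run $\{p,\dots,q\}$ in turn, let $K=q-p+1$ and perform steps 1–4. If every run is skipped, return $0$.
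>
> 1. **Trim.** Start with $U=\mathcal V$, $D=[0,1]$ and $g=0$. For $\rho=1,\frac12,\frac14,\dots$ while $\rho\ge\max\{\sigma,\sqrt{K/B}\}$:
>    - Estimate every item of $U$ with radius $\rho$. Number the items $g+1,\dots,g+|U|$ by decreasing estimate. Let $b=16B\rho^2$.
>    - Remove from $U$ *at the top* each item $a$ with number at most $p-b$. For each, intersect $D$ with $(-\infty,\hat v_a-3\rho]$ and increase $g$ by one.
>    - Remove from $U$ *at the bottom* each item $a$ with number at least $q+1+b$. For each, intersect $D$ with $[\hat v_a+3\rho,\infty)$.
> 2. **Screen.** Set $y=\min\{x,K/15000\}$, $s=\max\{\sigma,\sqrt{y/B}\}$ and $\nu=\min\{1,\lambda/(Bs^2)\}$. Put each item of $U$ in a set $W$ independently with probability $\nu$. Skip the run if $D=\emptyset$ or $|W|>2\nu|U|+\lambda$. Estimate the items of $W$ with radius $s$; removed items retain their last estimates. On the grid $\Gamma=D\cap\{\min D+is:i=0,1,\dots\}$, compute
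> $$Z(\theta)=\sum_{a\notin U}\frac1{\max\{|\hat v_a-\theta|,s\}^2}+\frac1\nu\sum_{a\in W}\frac1{\max\{|\hat v_a-\theta|,s\}^2}.$$
> Keep the grid points with $Z(\theta)\le36B$.
> 3. **Bisect.** Repeatedly call Test$(\theta,s,300B,e^{-\lambda})$ on a median $\theta$ of the remaining points. If $n_+>q$, discard $\theta$ and all smaller points. If $n_++n_0<p$, discard $\theta$ and all larger points. Otherwise go to step 4. Skip the run if a test aborts or no point remains.
> 4. **Perturb.** If $s=\sigma$, return $\theta$. Otherwise return a uniformly random point of $[\theta-7s,\theta+7s]$.

**Lemma 2.** *Search always makes $O\big((r+k/x^2)B\ln^2B\big)$ queries and returns a point of $[-1,2]$. There are absolute constants $C_0,C_1$ such that, if $B\ge C_0H$, this point is $(6\sigma,C_1xB)$-good with probability at least $1/50$.*

The proof is in Appendix B. Our module doubles $B$ until a threshold proposed by Search passes a Test at high confidence. It has two versions, which differ in the choice of $x$ and in how the probability $1/50$ is amplified.

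**Theorem 1.** *There is an algorithm that, with probability at least $1-\delta$, returns a correct set after at most*

$$O\big((r+k^{1/3})\,HL\ln^5H\big)$$

*queries.*

**Theorem 2.** *There is an algorithm that returns a correct set with probability at least $1-\delta$, and whose expected number of queries is*

$$O\big(HL+(r+k^{1/3}L^{2/3})\,H\ln^2H\big).$$

Both algorithms and their proofs are in Appendix C. Once $L\ge k\ln^6H$, the second bound is $O(HL)$, which matches a learner who is told the best size.

### 4.2 Selection with Preference Queries

We use the Borda reduction, as Singla et al. do. A comparison of $a$ with a uniformly random other item is a value query for the Borda score of $a$. In their preference model, a larger gain implies a larger score. So Theorems 1 and 2 apply with $\epsilon=0$ and with $H$ computed from the scores, and the map from gains to probabilities need not be known.

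In the Bradley–Terry–Luce (BTL) model, $a$ beats $b$ with probability $\phi(v_a-v_b)$, where $\phi(z)=1/(1+e^{-z})$. We absorb the inverse temperature into the values, which we still assume to lie in $[0,1]$. The score of $a$ is then $\psi(v_a)$, where

$$\psi(z)=\frac1{N-1}\Big(\sum_{b\in\mathcal V}\phi(z-v_b)-\frac12\Big).$$

On $[0,1]$ we have $\frac16\le\psi'\le\frac12$. Running the module on the scores with tolerance $\epsilon/6$ thus gives a correct set, and the hardness grows by a factor of at most $36$. Hence both theorems hold as stated for BTL comparisons.

## 5 Lower Bounds

Consider items whose values are evenly spaced at distance $\gamma$, so that certifying any cut costs about $L/\gamma^2$. Now raise one block of $d$ consecutive items to a common value. This opens a gap of width $d\gamma$ and lowers $H$ to about $1/(d\gamma^2)$.

The learner can ignore the gap and pay $d$ times too much. Alternatively, it can look for the gap among $k/d$ blocks, at a cost of about $1/(d\gamma)^2$ per block. For constant $\delta$, these options cost the same at $d=k^{1/3}$. The next theorem shows that no strategy does better.

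**Theorem 3.** *Let $\mathcal P$ be any set of permitted sizes, let $\epsilon=0$, and let $B\ge32N^3$. Let the responses be Gaussian with unit variance, or BTL comparisons of arbitrary pairs. Consider any algorithm, possibly one that knows $B$.*

*(a) Suppose that on every instance with $H\le B$ it returns a correct set within $T$ queries with probability at least $1-\delta$. Then $T=\Omega\big((r+k^{1/3})BL\big)$.*

*(b) Suppose that on every such instance it errs with probability at most $\delta$ and makes at most $T$ queries in expectation. Then $T=\Omega\big((L+r+k^{1/3}L^{2/3})B\big)$.*

The proof is in Appendix D. The two kinds of guarantee behave differently as $\delta\to0$. In expectation, the price of adaptivity falls to a constant. For a bound that must hold with probability $1-\delta$, the price remains at least of order $k^{1/3}$.

## 6 Application to Noisy Submodular Maximization

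Let $f$ be non-negative, monotone and submodular, with marginal gains in $[0,1]$. Let $\mathrm{OPT}$ be its maximum over sets of size at most $k<N$. Run ExpGreedy with our module in place of TopX and with $\mathcal P=\{1,\dots,k\}$. Write $H(S)$ for the hardness of the gains $f(\cdot\mid S)$. We assume it is finite, which is automatic for $\epsilon>0$.

**Corollary 4.** *The final set $S$ satisfies $\mathbb E f(S)\ge(1-1/e-\delta)\mathrm{OPT}-k\epsilon$. With the module of Theorem 1, an iteration that starts from $S'$ uses $O(k^{1/3}H(S')L\ln^5H(S'))$ queries with probability at least $1-\delta$.*

*Proof.* The cost is that of Theorem 1 with $r=1$. For the guarantee we use the usual greedy argument. For $l\le k$, the $l$ largest gains have an average at least that of the $k$ largest. By monotonicity and submodularity, the latter is at least $(\mathrm{OPT}-f(S'))/k$. All gains are non-negative, so the expected gain of the iteration is at least $(1-\delta)(\mathrm{OPT}-f(S'))/k-\epsilon$. After $k$ iterations,

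$$\mathrm{OPT}-\mathbb Ef(S)\le e^{\delta-1}\mathrm{OPT}+k\epsilon\le(1/e+\delta)\mathrm{OPT}+k\epsilon.\qquad\square$$

Every vector of values is the vector of gains of a modular function, so Theorem 3 applies to any replacement for TopX. It does not restrict maximization methods that avoid top-$l$ identification.

## 7 Conclusions

We determined the cost of adapting to the easiest of several top-$l$ problems, for every set of permitted sizes. For consecutive sizes, as in ExpGreedy, the price is the cube root of their number. Our upper and lower bounds differ by factors polylogarithmic in $H$, and our constants are large. For small $k$ the bound of TopX can therefore be better, and interleaving the two modules obtains the smaller bound up to a constant factor. Finding the exact logarithmic factors remains open.

## Appendix A. Proof of Lemma 1

Each estimate uses at least $\lambda$ queries, so there are at most $100Q$ estimates. Given the past, each is inaccurate with probability at most $2e^{-\lambda/2}=\eta/(100Q)$. Assume from now on that all are accurate.

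A high item has $v_a>\theta+s$, and a low item has $v_a<\theta-s$. For a near item the last radius satisfies $\rho<2s$, so $|v_a-\theta|\le3\rho<6s$.

*(a)* Let $d_a=\max\{|v_a-\theta|,s\}$. Every radius reached for item $a$ satisfies $\rho\ge d_a/6$. This is clear for $\rho=1$. For smaller $\rho$, the estimate of radius $2\rho$ was within $4\rho$ of $\theta$, so $|v_a-\theta|\le6\rho$; also $\rho\ge s$. Item $a$ therefore needs at most $2\lambda\cdot\frac43\cdot36/d_a^2=96\lambda/d_a^2$ queries, which proves the first claim.

Conversely, the last radius of a labeled item is at most $2d_a$, so the item used at least $\lambda/(4d_a^2)$ queries. If there is no abort, then $\lambda h_s(\theta)/4\le100\lambda Q$.

*(b)* If $n_+>q$, then $q+1$ items have values above $\theta+s$. If $n_++n_0<p$, then one of the top $p$ items is low, so $v_{(p)}<\theta-s$. Otherwise one of the top $q+1$ items is not high, and at least $p$ items are not low. This gives $v_{(q+1)}\le\theta+6s$ and $v_{(p)}\ge\theta-6s$.

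*(c)* The two statements about good thresholds follow from (a), and from (b) with $p=q=l\in\mathcal P$. Items in the output have values at least $\theta-6s$, and all others have values at most $\theta+6s$. $\square$

## Appendix B. Proof of Lemma 2

The function $h_s$ is non-increasing in $s$. Its definition also gives

$$h_s(\theta')\le(1+c)^2h_s(\theta)\quad\text{if }|\theta'-\theta|\le cs,\tag{1}$$

$$\#\{a:|v_a-\theta|\le t\}\le t^2h_s(\theta)\quad\text{if }t\ge s,\ t>0.\tag{2}$$

If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Hence

$$\Pr[X>2\mu+\lambda]\le e^{-\lambda},\qquad\Pr[X<\mu/2-\lambda]\le e^{-\lambda}.\tag{3}$$

**Cost.** Fix a run. After trimming at radius $\rho$, the remaining numbers lie strictly between $p-b$ and $q+1+b$. Since $B\rho^2\ge K\ge1$, we get $|U|\le K+2b+1\le34B\rho^2$. The next radius thus costs $O(\lambda B)$. So does the first radius, because $N\le B$. There are $O(\ln B)$ radii, and at the end $|U|\le136\max\{B\sigma^2,K\}$.

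Screening costs at most $(2\nu|U|+\lambda)\cdot2\lambda/s^2$. Using $\nu\le\lambda/(Bs^2)$, $\sigma\le s$, $s^2\ge y/B$ and $y\le K$, this is

$$O\Big(\lambda^2\max\Big\{\frac1{s^2},\frac K{Bs^4}\Big\}\Big)=O\Big(\frac{\lambda^2BK}{y^2}\Big)=O\Big(\lambda^2B\Big(1+\frac K{x^2}\Big)\Big).$$

As $y\ge1/15000$, we have $|\Gamma|=O(\sqrt B)$. Bisection therefore makes $O(\ln B)$ tests of cost $O(B\ln B)$ each. Summing over the runs proves the cost bound. The output lies in $[-1,2]$ because $7s<1$.

**A likely event.** Let $Y(\theta)$ be $Z(\theta)$ with the true values in place of the estimates. Given the outcome of trimming, $Y(\theta)$ has mean $h_s(\theta)$. If $\nu=1$, it equals its mean. Otherwise it is a non-negative constant plus a sum of independent terms in $[0,B/\lambda]$. By (3), except with probability $2e^{-\lambda}$,

$$h_s(\theta)/2-B\le Y(\theta)\le2h_s(\theta)+B.\tag{4}$$

Let $\mathcal E$ be the event that, in all runs processed, every estimate is accurate (including those inside tests), $|W|\le2\nu|U|+\lambda$, and (4) holds on all of $\Gamma$. Counting each test once, these are $O(B^3)$ conditions, each failing with probability at most $2e^{-\lambda/2}$. For large $C$ we get $\Pr[\mathcal E]\ge1/2$. We assume $\mathcal E$ from now on. It does not involve the randomness of step 4.

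For $\theta\in\Gamma$ and any item appearing in $Z$, the quantities $\max\{|\hat v_a-\theta|,s\}$ and $\max\{|v_a-\theta|,s\}$ are within a factor $2$ of each other. For $a\in W$ this holds because $|\hat v_a-v_a|\le s$. For an item removed at radius $\rho$ it holds because $|\hat v_a-\theta|\ge3\rho$ on $D$. Thus $Y/4\le Z\le4Y$, and (4) gives:

$$\text{grid points with }h_s\le4B\text{ are kept, and kept points have }h_s\le300B.\tag{5}$$

**Some run reaches step 4.** Let $l^*$ attain $H$, and let $\theta^*$ be the midpoint of $[v_{(l^*+1)},v_{(l^*)}]$. The distance of each item from $\theta^*$ is at least half of its gap in $H_{l^*}$. With $C_0=432^2$ we obtain $h_\sigma(\theta^*)\le C_0H\le B$. Suppose that the algorithm gets to the run containing $l^*$.

We show by induction that items removed at the top have values above $\theta^*$, that items removed at the bottom have values below $\theta^*$, and that $\theta^*\in D$. At radius $\rho$, by (2), at most $b$ items lie within $4\rho$ of $\theta^*$. As $l^*\ge p$, at least $p-b$ items have values above $\theta^*+4\rho$. None of them has been removed at the bottom, and at most $g$ have been removed at the top. The others have estimates above $\theta^*+3\rho$.

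Hence every item with number at most $p-b$ has $\hat v_a>\theta^*+3\rho$, and removing it preserves the claims. Symmetrically, at least $N-q-b$ items have values below $\theta^*-4\rho$, so every item with number at least $q+1+b$ has $\hat v_a<\theta^*-3\rho$. This completes the induction.

Some $\theta^\circ\in\Gamma$ is therefore within $s$ of $\theta^*$. By (1), $h_s(\theta^\circ)\le4B$, so $\theta^\circ$ is kept. By (5) and Lemma 1(a), no test aborts. Since $v_{(q+1)}-s\le\theta^\circ\le v_{(p)}+s$, Lemma 1(b) shows that $\theta^\circ$ is never discarded. So this run reaches step 4.

**The output is good.** Consider the run that reaches step 4, whether or not it contains $l^*$. By (5) and Lemma 1(b), its threshold $\theta$ has $h_s(\theta)\le300B$ and lies within $6s$ of $I=[v_{(q+1)},v_{(p)}]\subseteq G$. If $s=\sigma$, we are done. Otherwise $s^2=y/B$; let $\theta'$ be the random output.

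If $I$ were shorter than $s$, then $K+1$ items would lie within $7s$ of $\theta$. But (2) allows at most $14700y<K$ such items. So $I$ has length at least $s$, and $\Pr[\theta'\in I]\ge1/14$.

Call an item *close* if it lies within $8s$ of $\theta$. By (2), the number $n$ of close items is at most $19200y$. The other items are more than $s$ away from $\theta'$. Their contribution to $h_0(\theta')$ is thus at most $h_s(\theta')$, which is at most $19200B$ by (1).

If $n\ge1$, put $u=s/(10n)$. The probability that $\theta'$ is within $u$ of a close item is at most $2un/(14s)=1/70$. Moreover $\int_{\mathbb R}\max\{|z|,u\}^{-2}dz=4/u$, so

$$\mathbb E\sum_{a\text{ close}}\frac1{\max\{|v_a-\theta'|,u\}^2}\le\frac{4n}{14su}=\frac{20n^2}{7s^2}.$$

By Markov's inequality, this sum exceeds $200n^2/s^2=O(yB)$ with probability at most $1/70$. So with probability at least $\frac1{14}-\frac2{70}=\frac3{70}$, we have both $\theta'\in G$ and $h_0(\theta')\le C_1xB$. Multiplying by $\Pr[\mathcal E]\ge1/2$ gives more than $1/50$. $\square$

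## Appendix C. Proofs of Theorems 1 and 2

Both algorithms work in stages $i=1,2,\dots$, with $B=2^iN$ and $Q=C_1xB$. The first stage with $B\ge C_0H$ has $B=O(H)$, because $H\ge N$. In this appendix, *good* means $(6\sigma,Q)$-good.

### Proof of Theorem 1

Set $x=k^{1/3}$. Let $M$ be the least power of $400$ that is at least $800L$, and let $M'$ be the least that is at least $600N$. Put $n=\min\{M,M'\}$, $J=\log_{400}n$ and $\zeta=1/(8J)$. Stage $i$ has three steps.

1. Call Search$(B,x)$ independently $M$ times. Sort the outputs and keep every $(M/n)$-th one. This gives $n$ candidates, counted with multiplicity.
2. In round $j=0,\dots,J-1$ there are $n_j=n/400^j$ candidates. Call Test$(\theta,6\sigma,Q,1/4)$ on each of them $t_j=\lceil400\zeta^{-2}(2+\ln(4J/\delta)/n_j)\rceil$ times. Keep the $n_j/400$ candidates with the most successes.
3. Call Test$(\theta,36\sigma,400Q,\delta/2^{i+2})$ on the last candidate. If it succeeds, return its output.

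Except with probability $\delta/4$, the tests of step 3 are accurate in all stages. Any returned set is then correct, since $12\cdot36\sigma=\epsilon$. We show that, except with further probability $\delta/2$, the first stage with $B\ge C_0H$ returns a set if it is reached.

**Step 1.** By Lemma 2 and a Chernoff bound, at least $M/100$ outputs are good, except with probability $e^{-M/400}\le\delta/4$.

The points $v_a\pm6\sigma$ cut the line into at most $2N+1$ closed intervals, and $h_{6\sigma}$ is convex on each of them (allowing the value $+\infty$). The $6\sigma$-neighborhood of $G$ is a union of $r<N$ intervals. The good points therefore form at most $3N$ disjoint intervals. An interval containing $t$ outputs contains at least $tn/M-1$ candidates. So if $n=M'$, at least $n/100-3N\ge n/200$ candidates are good. If $n=M$, the same conclusion is immediate.

**Step 2.** The *bias* of a candidate is the probability that the test of step 2 succeeds on it. By Lemma 1, good candidates have bias at least $3/4$. Call a candidate *misjudged* in a round if its success frequency differs from its bias by more than $\zeta$. By Hoeffding's inequality and a union bound over subsets, more than $n_j/800$ candidates are misjudged in round $j$ with probability at most

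$$2^{n_j}\big(2e^{-2t_j\zeta^2}\big)^{n_j/800}\le4^{n_j}e^{-t_j\zeta^2n_j/400}\le\frac\delta{4J}.$$

Assume that this happens in no round. We claim that at least $n_j/200$ of the $n_j$ candidates have bias at least $3/4-2j\zeta$. This holds for $j=0$. If it holds for $j$, then at least $n_j/200-n_j/800\ge n_{j+1}$ candidates have frequency at least $3/4-(2j+1)\zeta$. Hence all kept candidates do. At most half of them are misjudged, which proves the claim for $j+1$.

**Step 3.** The last candidate has bias at least $1/2$, while the test of step 2 is inaccurate with probability at most $1/4$. So some accurate execution of that test succeeds on it. By Lemma 1(c), the candidate is $(36\sigma,400Q)$-good, and the test of step 3 succeeds.

**Cost.** Since $M=O(L)$, step 1 costs $O((r+k^{1/3})BL\ln^2B)$. Step 2 makes

$$\sum_jn_jt_j=O\big(J^2(n+J\ln(4J/\delta))\big)=O(J^4L)$$

tests, each of cost $O(k^{1/3}B\ln B)$, and $J=O(\ln N)$. Step 3 costs $O(k^{1/3}B(L+\ln B))$. Summing over the stages up to $B=O(H)$ proves the theorem. $\square$

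### Proof of Theorem 2

Set $x=\max\{1,(k/L)^{1/3}\}$. Stage $i$ makes $200$ independent attempts. An attempt obtains $\theta$ from Search$(B,x)$ and calls Test$(\theta,6\sigma,Q,\delta/(200\cdot2^i))$. The algorithm returns the output of the first of these tests that succeeds. By Lemma 1 and a union bound, it errs with probability at most $\delta$.

A stage costs

$$O\big((r+k/x^2)B\ln^2B+xB(L+\ln B)\big)=O\big(BL+(r+k^{1/3}L^{2/3})B\ln^2B\big).$$

Once $B\ge C_0H$, each attempt succeeds with probability at least $1/51$, so a stage fails with probability less than $1/16$. The $j$-th stage after the first such stage is thus reached with probability at most $16^{-j}$. Its cost bound is larger by a factor of at most $2^j(1+j)^2$. The resulting series converges, and the earlier stages contribute a geometric sum. $\square$

## Appendix D. Proof of Theorem 3

Cut the algorithm off after $\tau$ queries, with no output if it has not stopped. Let $\mathbb P_u$ be the law of its transcript and output under the values $u$. Let $n_a$ be the expected number of queries to item $a$ under $u$, so that $\sum_an_a\le\tau$. For Gaussian responses, the chain rule gives

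$$\mathrm{KL}(\mathbb P_u\|\mathbb P_w)\le\frac12\sum_an_a(u_a-w_a)^2.\tag{6}$$

Bernoulli laws with logits $z$ and $z'$ have divergence at most $(z-z')^2/8$. So (6) also holds for BTL comparisons, if each comparison counts as half a query to each of its two items. By data processing, every event $E$ with $\mathbb P_w(E)\le\delta$ satisfies

$$\mathrm{KL}(\mathbb P_u\|\mathbb P_w)\ge\mathbb P_u(E)L-\ln2\ge(\mathbb P_u(E)-0.232)L,\tag{7}$$

where we used $L\ge\ln20$.

**Lemma 5.** *Let $u\in[0,1]^N$, and let $j$ be a random index from a finite set. Let $u^j,u^{j,0},u^{j,1}$ be instances with $H\le B$, and suppose that:*

1. *$\mathbb E_j(u^j_a-u_a)^2\le\alpha$ for every item $a$;*
2. *$(u^{j,i}_a-u^j_a)^2\le\alpha'$ for all $a$, $j$ and $i\in\{0,1\}$;*
3. *every fixed set is correct for both $u^{j,0}$ and $u^{j,1}$ with probability at most $1/8$ over $j$.*

*Then $T\ge L/(14\alpha+7\alpha')$ in case (a) of Theorem 3, and $T\ge\min\{1/(1280\alpha),\,L/(160\alpha')\}$ in case (b).*

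*Proof.* Take $\tau=T$ in case (a) and $\tau=10T$ in case (b). Let $D_j=\frac12\sum_an_a(u^j_a-u_a)^2$. Let $q_j$ be the probability under $\mathbb P_u$ of an output that is correct for both $u^{j,0}$ and $u^{j,1}$. Then $\mathbb E_jD_j\le\alpha\tau/2$ and $\mathbb E_jq_j\le1/8$. By Markov's inequality, some $j$ has both $D_j\le\alpha\tau$ and $q_j\le1/4$. Fix this $j$.

*(a)* For some $i$, the event that no set correct for $u^{j,i}$ is output has probability at least $3/8$ under $u$. It has probability at most $\delta$ under $u^{j,i}$. By (6) and (7),

$$L/7\le\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{j,i}})\le2D_j+\alpha'\tau\le(2\alpha+\alpha')T.$$

*(b)* Suppose that $\alpha\tau\le1/128$ and $\alpha'\tau\le L/16$. By Pinsker's inequality, $\mathbb P_u$ and $\mathbb P_{u^j}$ are within $1/16$ in total variation. Under $u^j$ the algorithm stops within $\tau$ queries with probability at least $0.9$. So for some $i$, under $u^j$ it outputs a set that is wrong for $u^{j,i}$ with probability at least $(0.9-\frac14-\frac1{16})/2>0.29$. Applying (6) and (7) to $u^j$ and $u^{j,i}$ gives $0.058L\le\alpha'\tau/2\le L/32$, a contradiction. $\square$

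**Hiding a gap among evenly spaced values.** Let $z=1$ in case (a) and $z=L$ in case (b). Set

$$d=\max\{1,\lfloor(k/(32z))^{1/3}\rfloor\},\qquad\gamma=\frac2{\sqrt{dB}},\qquad u_a=1-a\gamma.$$

These values lie in $[0,1]$, since $B\ge4N^2$.

Suppose first that $d\ge2$, and let $m=\lfloor k/d\rfloor\ge16zd^2$. Choose $j$ uniformly from $\{1,\dots,m\}$. Let $l_j$ be the $(jd)$-th smallest permitted size, and let block $j$ consist of the items $l_j-d+1,\dots,l_j$. The blocks are disjoint. Obtain $u^j$ by raising every item of block $j$ to the value of its first item. Then

$$H_{l_j}(u^j)\le\frac1{\gamma^2}\Big(\frac d{d^2}+\sum_{t>d}\frac1{t^2}+\sum_{t\ge d}\frac1{t^2}\Big)\le\frac4{d\gamma^2}=B.$$

Each item moves by at most $d\gamma$, and does so with probability at most $1/m$. So condition 1 holds with $\alpha=\gamma^2/(16z)$.

Obtain $u^{j,i}$ from $u^j$ by exchanging the values of items $a$ and $a+1$, for every $a<N$ with $a\equiv i\pmod2$ such that neither item is in block $j$. This preserves $H$, and condition 2 holds with $\alpha'=\gamma^2$.

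Suppose that neither $l$ nor $l+1$ is in block $j$. Then each of $u^{j,0}$ and $u^{j,1}$ has a unique top-$l$ set, and exactly one of these sets contains item $l+1$. So no set of size $l$ is correct for both. The pair $\{l,l+1\}$ meets at most two blocks, and $2/m\le1/8$. This proves condition 3.

If $d=1$, use a single index with an empty block. All three conditions still hold, and $H\le\pi^2/(3\gamma^2)\le B$.

In either case Lemma 5 gives $T=\Omega(L/\gamma^2)=\Omega(dBL)$. This is $\Omega(k^{1/3}BL)$ in case (a) and $\Omega((L+k^{1/3}L^{2/3})B)$ in case (b). The theorem follows if $r<8$.

**Hiding a gap in one run.** Let $r\ge8$. To each run $\{p,\dots,q\}$ assign the group of items $\{p,\dots,q+1\}$. The groups are disjoint, because runs are maximal. Give all items of this group the value $u_a=1-p/N$, and give each item outside the groups the value $u_a=1-a/N$. Distinct values differ by at least $1/N$.

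The index $j$ consists of a uniformly random run $\{p,\dots,q\}$ and a uniformly random item of its group $F$. Obtain $u^j$ by raising that item by $\Delta=\sqrt{2|F|/B}\le1/(4N)$. An item of $F$ is chosen with probability $1/(r|F|)$, so condition 1 holds with $\alpha=2/(rB)$.

Now let $0<\xi\le1/(4N^2)$. For every item $a$ of the other groups, add $\xi a$ to obtain $u^{j,0}$, and add $\xi(N-a)$ to obtain $u^{j,1}$. Condition 2 holds with $\alpha'=\xi^2N^2$. In all three instances the values lie in $[0,1]$, the raised item has rank $p$, and

$$H_p\le|F|/\Delta^2+N(2N)^2\le B.$$

The instances $u^{j,0}$ and $u^{j,1}$ order every other group in opposite ways. A set whose size lies in another run must split that run's group, so it cannot be correct for both. Condition 3 follows, since $1/r\le1/8$.

Letting $\xi\to0$ in Lemma 5 gives $T=\Omega(rBL)$ in case (a) and $T=\Omega(rB)$ in case (b). Together with the first construction, this proves the theorem. $\square$
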